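# Optimal Permutation-Invariant Discriminant Analysis for the Spiked Covariance Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear discriminant analysis (LDA) loses accuracy when the number of features is comparable to the sample size. For a spiked covariance matrix, Sifaou, Kammoun and Alouini (2020) minimized the limiting misclassification rate over the intercept and the weights of the leading sample eigenvectors. We minimize it over all classifiers, linear or not, that ignore the order and the origin of the features. The parameters are deterministic, and the spikes may be repeated or subcritical. Outside a countable set of aspect ratios, the minimum is given by a finite-dimensional formula and is attained by one linear classifier that knows no mean or covariance parameter. We also give a classifier of nearly linear cost. Asymptotically it is at least as good as every rotation-invariant classifier, hence every form of eigenvalue shrinkage. It is strictly better unless some linear combination of the mean difference and the spikes has exactly Gaussian entries in the limit. It attains the minimum when the spikes are distinct, not orthogonal to the mean difference, and above an explicit threshold.

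**Keywords:** Linear Discriminant Analysis, Spiked Covariance Models, High-Dimensional Data, Compound Decision Theory.

## 1. Introduction

Fisher's LDA rule is the Bayes classifier for two Gaussian classes with known means and a known common covariance matrix. With about as many features as training samples, the sample estimates of these quantities are too noisy to be substituted directly. The usual remedy is to modify the sample eigenvalues, as in regularized LDA (Dobriban and Wager, 2018).

Sifaou et al. (2020) studied this remedy when the covariance is a finite-rank perturbation of a multiple of the identity. Their Theorems 3 and 4 give the best weights for the leading sample eigenvectors. With an optimized intercept, the resulting classifier is called OII-LDA. Li et al. (2022) also corrected small spikes, and Lolas (2020) optimized a whole shrinkage function for random means. In regression, the best spectral filter is now known for spiked covariances (Lecoiu et al., 2026) and can be learned in a Krylov space (Lu et al., 2026). All these methods commute with rotations, so they cannot use the way the signal is distributed over the individual features.

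In this paper we ask only that the classifier be unaffected by reordering and translating the features. We obtain the following results.

- We determine the smallest limiting misclassification rate in this class and attain it without knowing the parameters (Theorems 3 and 4).
- We construct a fast classifier and bound its limiting error (Theorem 1).
- We show that the fast classifier strictly beats every rotation-invariant classifier apart from a Gaussian exception, and that it is optimal under an explicit condition (Theorem 5).

The closest work in spirit is the empirical Bayes PCA of Zhong et al. (2022), which improves principal components by learning the distribution of their entries. The permutation-invariant benchmark comes from compound decision theory (Robbins, 1951; Greenshtein and Ritov, 2009). The empirical Bayes classifiers of Greenshtein and Park (2009) and Dicker and Zhao (2016) treat the features as independent. Cai and Zhang (2019) and Bing and Wegkamp (2023) obtain optimal rates in sparse and latent factor models. Lelarge and Miolane (2019) compute an exact Bayes risk for isotropic noise.

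Our variational formula is a version of the replica-symmetric formula for low-rank estimation, predicted by Lesieur et al. (2015) and proved for known i.i.d. priors by Miolane (2017). We prove the version needed here, for deterministic and possibly localized signals, using the Hamilton–Jacobi viewpoint (Chen et al., 2022) and the Jacobian argument of Barbier and Macris (2019). Other borrowed tools are credited where they are used.

Section 2 describes the model, Section 3 gives the classifiers and the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the positive semidefinite order and KL for relative entropy. In $\mathbb R^{r+1}$, the subscript $0$ denotes the first coordinate and $v$ the other $r$. The letter $C$ denotes constants independent of $p$.

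## 2. Linear Discriminant Analysis

We observe $n_i$ independent vectors from $\mathcal N(\mu_i,\Sigma)$ in $\mathbb R^p$, for $i=0,1$, where $n=n_0+n_1$ and
$$\Sigma=\sigma^2\Big(I+\sum_{j=1}^r\lambda_jv_jv_j^T\Big)$$
with orthonormal $v_j$. A new observation $x$ comes from class $i$ with known probability $\pi_i>0$. The misclassification rate $\epsilon$ is the error probability conditional on the training sample. Put
$$\mu=(\mu_0-\mu_1)/\sigma,\qquad V=[\sqrt{\lambda_1}v_1,\dots,\sqrt{\lambda_r}v_r],\qquad B=[\mu,V].$$

The Bayes error at squared Mahalanobis distance $d$ is
$$\mathcal E(d)=\pi_0\Phi\Big(-\frac{\sqrt d}2+\frac{\log(\pi_1/\pi_0)}{\sqrt d}\Big)+\pi_1\Phi\Big(-\frac{\sqrt d}2-\frac{\log(\pi_1/\pi_0)}{\sqrt d}\Big),$$
where $\Phi$ is the standard normal distribution function and $\mathcal E(0)=\min_i\pi_i$. This function is continuous and strictly decreasing. For $M\succeq0$ of size $r+1$, let
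$$\Delta(M)=M_{00}-M_{0v}(I+M_{vv})^{-1}M_{v0}=\min_{a:\,a_0=1}\{a^TMa+\|a_v\|^2\}.\tag{1}$$
Then $\Delta$ is nondecreasing, and it is positive when $M_{00}>0$. Woodbury's identity gives $\mu^T(I+VV^T)^{-1}\mu=\Delta(B^TB)$.

Let $\bar x_i$ be the class averages, $\hat\mu=\bar x_0-\bar x_1$, and $\hat\Sigma$ the pooled sample covariance. Ordinary LDA chooses class 0 when
$$\Big(x-\frac{\bar x_0+\bar x_1}2\Big)^T\hat\Sigma^{-1}\hat\mu>\log\frac{\pi_1}{\pi_0}.\tag{2}$$
OII-LDA replaces $\hat\Sigma^{-1}$ by $\sigma^{-2}(I+\sum_{j\le r}t_j\hat v_j\hat v_j^T)$, where $\hat v_j$ are the leading sample eigenvectors. It then optimizes the $t_j$ and the threshold.

Call a classifier *permutation invariant* if its decision is unchanged when a map $x\mapsto Ox+b$ is applied to all training and test points, for every permutation matrix $O$ and every $b\in\mathbb R^p$. Call it *rotation invariant* if this holds for every orthogonal $O$. The second class contains OII-LDA, LDA with any spectral filter, radial-kernel support vector machines and Euclidean nearest neighbors. Classifiers in either class may be tuned using the true parameters, provided the tuned rule is invariant.

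## 3. Permutation-Invariant LDA

### 3.1. Proposed estimation approach

Spectral filters are approximated by repeatedly multiplying $\hat\mu$ by $\hat\Sigma$. We add one entrywise operation. Starting from the all-ones vector $\mathbf 1$ and from $\sqrt p\,\hat\mu$, consider all formulas built with
$$w\mapsto\hat\Sigma w,\qquad (w,w')\mapsto\tanh(w)\circ w',$$
where $\tanh$ and the product $\circ$ act entrywise. List these formulas by increasing length, and call their values $w_1,w_2,\dots$.

Choose integers $L\to\infty$ and $n'$ with $L=o(n')$ and $n'=o(n)$. The *nonlinear Krylov* classifier, NK-LDA, is defined as follows.

- Step 1: Set aside $n'$ observations from each class.
- Step 2: Compute $w_1,\dots,w_L$ from the remaining observations.
- Step 3: Project the reserved observations and $x$ on the span of these vectors, and apply rule (2) in that subspace.

The cost is $O(npL)$ operations, for example $O(np\log n)$. Neither $r$ nor $\sigma^2$ is needed, and the classifier is permutation invariant.

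### 3.2. Asymptotic misclassification rate

**Assumption 1** *As $p\to\infty$:*

*(i) $p/n_i\to c_i\in(0,\infty)$. We put $c=\lim p/n$ and $\kappa=c_0+c_1$.*

*(ii) $\pi_0$, $\sigma^2$, $r$ and $\lambda_1\ge\dots\ge\lambda_r>0$ are fixed.*

*(iii) $B^TB\to Q$, with $Q_{00}>0$.*

*(iv) The empirical distribution of the rows of $\sqrt p\,B$ converges weakly to a law $\nu$ on $\mathbb R^{r+1}$.*

**Remark 1**

- *We do not require distinct spikes or $\lambda_r>\sqrt c$, as Sifaou et al. (2020) do.*
- *Conditions (iii) and (iv) only name limits. If $\|\mu\|$ is bounded above and away from zero, every subsequence has a further subsequence satisfying them.*
- *The matrix $R=Q-\int\theta\theta^Td\nu(\theta)\succeq0$ may be nonzero. It measures the signal carried by a vanishing fraction of the features.*

For $h\succeq0$, consider the observation $S=h^{1/2}\theta+g$, with independent $\theta\sim\nu$ and $g\sim\mathcal N(0,I_{r+1})$. Let $I_\nu(h)$ be the mutual information between $\theta$ and $S$, and let $\mathrm{mmse}_\nu(h)=\mathbb E\,\mathrm{Cov}(\theta\mid S)$. Define
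$$\mathsf M_\nu(h)=Q-\mathrm{mmse}_\nu(h),\qquad \mathsf M^-_\nu(h)=\mathsf M_\nu(h)-R^{1/2}(I-\Pi(h))R^{1/2},$$
where $\Pi(h)$ projects orthogonally on the range of $R^{1/2}h$. The two maps agree if $R=0$ or $h\succ0$. Also set
$$\Gamma(M)=M_{vv}(I+M_{vv})^{-1},\qquad h_\Gamma=\operatorname{diag}(1/\kappa,\ \Gamma/c).$$

The map $M\mapsto\mathsf M_\nu^-(h_{\Gamma(M)})$ is nondecreasing and takes values between $0$ and $Q$. It is continuous along increasing sequences, because the ranges stabilize. Its iterates from $0$ therefore increase to its least fixed point $M^{\rm NK}$. Put $\bar\epsilon^{\rm NK}=\mathcal E(\Delta(M^{\rm NK}))$.

**Theorem 1** *Under Assumption 1, $\mathbb P(\epsilon^{\text{NK-LDA}}>\bar\epsilon^{\rm NK}+\delta)\to0$ for every $\delta>0$.*

**Proof** See Appendix A. ■

### 3.3. Optimal misclassification rate

For $r\times r$ matrices $0\preceq\Gamma\prec I$, let
$$\Psi_\nu(\Gamma)=\tfrac12\operatorname{tr}(Qh_\Gamma)-I_\nu(h_\Gamma)+\frac1{2c}\big[\operatorname{tr}\Gamma+\log\det(I-\Gamma)\big].$$

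**Proposition 2** *The function $\Psi_\nu$ attains its maximum. For each maximizer $\Gamma$, the matrix $M=\mathsf M_\nu(h_\Gamma)$ satisfies $\Gamma=\Gamma(M)$. Among these matrices there is a largest one, $M^\star_\nu$. For fixed $Q$, $\nu$ and $c_0/c_1$, the maximizer is unique for all but countably many $c$. The same holds with $\mathcal N(0,Q)$ in place of $\nu$.*

**Proof** See Appendix B. ■

Define
$$\bar\epsilon^\star=\mathcal E\big(\Delta(M^\star_\nu)\big),\qquad \bar\epsilon^{\rm rot}=\mathcal E\big(\Delta(M^\star_{\mathcal N(0,Q)})\big).$$

**Theorem 3** *Under Assumption 1, every sequence of permutation-invariant classifiers satisfies $\liminf\mathbb E\epsilon\ge\bar\epsilon^\star$. Every sequence of rotation-invariant classifiers satisfies $\liminf\mathbb E\epsilon\ge\bar\epsilon^{\rm rot}$.*

**Proof** See Appendix C. ■

To attain the first bound we average Bayesian predictive distributions, a device from density estimation (Yang and Barron, 1999).

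Let $\ell\in\mathbb R^n$ have entries $n_1/n$ on class 0 and $-n_0/n$ on class 1. Choose an orthonormal basis $o_1,\dots,o_{n-1}$ of $\mathbf 1^\perp\subset\mathbb R^n$ such that every $o_k^T\ell$ equals $\tau_p=\|\ell\|/\sqrt{n-1}$. A reflection of any orthonormal basis achieves this. The vectors $y_k=[x_1,\dots,x_n]\,o_k$ are i.i.d. $\mathcal N(\tau_p(\mu_0-\mu_1),\Sigma)$, and they are independent of the overall average $\bar x$.

Let $K=\lceil\log\log p\rceil$. Consider the $p\times(K+1)$ matrices $B'=[\mu',V']$ with $\|B'\|_F\le K$ and entries in $(\sqrt p\log p)^{-1}\mathbb Z$. Define a prior by choosing uniformly an orbit of such matrices under row permutations, and then a uniform element of that orbit. Independently choose $\sigma'$ uniformly in $[1/K,K]\cap p^{-1}\mathbb Z$. Model the $y_k$ as i.i.d. $\mathcal N(\tau_p\sigma'\mu',\sigma'^2(I+V'V'^T))$.

Let $\tilde P_k$ be the resulting predictive law of $y_{k+1}$ given $y_1,\dots,y_k$. Let $\tilde P$ be its average over the last $\lceil p/\sqrt{\log p}\rceil$ indices $k\le n-2$. Write $\tau_p\tilde\mu$ and $\tilde\Sigma$ for the mean and covariance of $\tilde P$. The *predictive mixture* classifier, PM-LDA, chooses class 0 when
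$$\Big(x-\bar x+\frac{n_0-n_1}{2n}\tilde\mu\Big)^T\tilde\Sigma^{-1}\tilde\mu>\log\frac{\pi_1}{\pi_0}.\tag{3}$$
It is permutation invariant and uses none of $\sigma^2$, $r$, $Q$ or $\nu$.

**Theorem 4** *Under Assumption 1, if $\Psi_\nu$ has a unique maximizer, then $\epsilon^{\text{PM-LDA}}\to\bar\epsilon^\star$ in probability.*

**Proof** See Appendix D. ■

### 3.4. Comparison with eigenvalue shrinkage

**Theorem 5** *Under Assumption 1:*

*(a) $\bar\epsilon^\star\le\bar\epsilon^{\rm NK}\le\bar\epsilon^{\rm rot}$.*

*(b) $\bar\epsilon^{\rm NK}<\bar\epsilon^{\rm rot}$, unless some linear combination $e^T\theta$ is a nondegenerate centered Gaussian variable under $\nu$.*

*(c) Suppose that the $\lambda_j$ are distinct, that $Q_{0j}\ne0$ for all $j$, and that*
$$\frac{\lambda_r^2-c}{\lambda_r+c}>\sqrt{r(r+2)\,c}.\tag{4}$$
*Then, whatever $\nu$ is, $\Psi_\nu$ has a unique maximizer and $\bar\epsilon^{\rm NK}=\bar\epsilon^\star$.*

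**Proof** See Appendix E. ■

**Remark 2** *The inequality in (b) is strict whenever $\nu$ has bounded support or an atom. For example, it is strict if a positive fraction of the features are pure noise. NK-LDA then improves on OII-LDA, and on every other spectral rule, by a margin that does not vanish as $p\to\infty$. Some exception is necessary, since the three limits coincide when $\nu=\mathcal N(0,Q)$.*

## 4. Numerical Examples

The numbers below are evaluations of the limiting formulas, not simulations.

### 4.1. The synthetic design of Sifaou et al.

In this design $\sigma=1$, the $v_j$ are coordinate vectors, and $\mu_0=-\mu_1=2\cdot\mathbf 1/\sqrt p$. The law $\nu$ is a point mass, so $\Delta(M^{\rm NK})=\Delta(M^\star_\nu)=16$ and NK-LDA reaches the Bayes error. The best rotation-invariant value is $256/(16+\kappa)$.

*Table 1: Limiting misclassification rates for $\pi_0=n_0/n=0.2$.*

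| | $c=0.5$ | $c=1$ | $c=2$ |
|---|---|---|---|
| Rotation-invariant lower bound | 0.026 | 0.034 | 0.050 |
| NK-LDA and PM-LDA | 0.017 | 0.017 | 0.017 |

### 4.2. Equicorrelated features

Let $r=1$ and $v_1=\mathbf 1/\sqrt p$. Suppose that $R=0$ and that the entries of $\sqrt p\,\mu$ have limiting law $\mathcal N(m,s^2)$. For every $\lambda_1>0$,
$$\Delta(M^{\rm NK})=\Delta(M^\star_\nu)=\frac{m^2}{1+\lambda_1}+\frac{s^4}{s^2+\kappa}.$$
Take $m=3$, $s^2=7$, $\lambda_1=3$ and $c_0=c_1=4$. The effective squared distance is $5.27$ for OII-LDA, about $5.28$ for the rotation-invariant bound, and $5.52$ for NK-LDA. Here almost all of the available improvement lies outside the rotation-invariant class.

## 5. Conclusion

We have found the best limiting error of a permutation-invariant classifier in the spiked model and shown that it can be attained adaptively. A fast classifier matches or beats all spectral methods, and it is optimal under the conditions of Theorem 5(c).

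The results concern Gaussian data and give no convergence rates. Direct evaluation of PM-LDA takes at least exponential time. We leave open the exceptional values of $c$, and whether an efficient classifier can attain $\bar\epsilon^\star$ when $\bar\epsilon^\star<\bar\epsilon^{\rm NK}$.

## Appendix A. Proof of Theorem 1

In all proofs we take $\sigma=1$. Another value changes only constants.

**Gaussian channels.** We use the following identities (Payaró and Palomar, 2009; Reeves et al., 2018). Let $\xi$ be a bounded random vector of any dimension, let $g$ be an independent standard Gaussian vector, and put $C_h=\mathrm{Cov}(\xi\mid h^{1/2}\xi+g)$. On the cone $h\succeq0$,
$$\nabla_hI(\xi;h^{1/2}\xi+g)=\tfrac12\mathbb EC_h,\qquad \frac{d}{dt}\mathbb EC_{h+th'}\Big|_{t=0}=-\mathbb E[C_hh'C_h].\tag{5}$$
Thus the information is concave in $h$, and $\mathbb EC_h$ is nonincreasing.

The quantity $I_\nu(h)$ is continuous under weak convergence of $\nu$ with bounded second moments. Indeed, the densities $q$ of $S$ converge pointwise and satisfy $|q(s)\log q(s)|\le\|s\|q(s)+Ce^{-\|s\|/2}$, so their entropies converge.

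If $\nu_t$ is $\nu$ conditioned on $\|\theta\|\le t$, then
$$0\preceq\mathrm{mmse}_\nu(h)-\nu(\|\theta\|\le t)\,\mathrm{mmse}_{\nu_t}(h)\preceq4\,\mathbb E\big[\|\theta\|^21_{\|\theta\|>t}\big]I.\tag{6}$$
For the first inequality, reveal whether $\|\theta\|\le t$. For the second, use the estimator designed for $\nu_t$. It follows that $\mathsf M_\nu$ is continuous and nondecreasing, and that
$$\psi(h)=\tfrac12\operatorname{tr}(Qh)-I_\nu(h)$$
is convex with $2\nabla\psi=\mathsf M_\nu$.

**Reachable vectors.** Call a sequence of random vectors $u\in\mathbb R^p$ *reachable* if, for each $\delta>0$, there is a fixed $l$ such that, with probability tending to one,
$$\Big\|u-\sum_{j\le l}t_jw_j\Big\|\le\delta\sqrt p\quad\text{for some }t\in[-l,l]^l.$$
With probability tending to one, $\|\hat\Sigma\|\le C$ and $\|w_j\|\le C_j\sqrt p$. Reachability is therefore preserved by multiplication by $\hat\Sigma$, by linear combinations with bounded coefficients, and by perturbations of norm $o_P(\sqrt p)$.

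It is also preserved by applying a bounded Lipschitz function entrywise to finitely many reachable vectors. After rounding the coefficients to a finite net, it suffices to treat a fixed bounded continuous function of $w_1,\dots,w_l$. By Markov's inequality, a wide compactly supported cutoff changes the result by an arbitrarily small multiple of $\sqrt p$. By the Stone–Weierstrass theorem, the truncated function is uniformly close to a polynomial in $\tanh w_1,\dots,\tanh w_l$. Every monomial of this polynomial is in our list.

**An auxiliary iteration.** We use Gaussian conditioning as in the analysis of message passing (Bayati and Montanari, 2011; Bolthausen, 2014), in orthogonalized form (compare Montanari and Wu, 2024).

Write $\hat\Sigma=XX^T/N$ and $X=VZ^T+W$, where $N=n-2n'-2$. The matrices $Z$ and $W$ are independent and standard Gaussian, and they are independent of $\hat\mu$.

We construct deterministic $\gamma_j\in\mathbb R^{r+1}$ and independent standard Gaussian $\eta_j\in\mathbb R^p$ such that every
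$$s_j=\sqrt p\,B\gamma_j+\eta_j$$
is reachable. For $j=0$, take $\gamma_0=(\kappa^{-1/2},0)$. Then $\sqrt{p/\kappa}\,\hat\mu=s_0+o_P(\sqrt p)$, where $\eta_0$ is the normalized isotropic noise in $\hat\mu$.

Let $S_j=\gamma_j^T\theta+g_j$, with independent standard normal $g_j$. List all coordinate functions $S_j$ and all finite products $\prod_j\tanh(S_j)^{m_j}$, $m_j\ge0$, as $\phi_1,\phi_2,\dots$, in such a way that $\phi_k$ involves only $S_0,\dots,S_{k-1}$. In the Hilbert space $\mathcal H=L^2\oplus\mathbb R^{r+1}$, make the associations
$$\sqrt p\,Ba\leftrightarrow(a^T\theta,R^{1/2}a),\qquad s_j\leftrightarrow(S_j,R^{1/2}\gamma_j),\qquad\phi_k(s_0,s_1,\dots)\leftrightarrow(\phi_k,0)\ \text{ for bounded }\phi_k.$$
Inner products of the vectors, divided by $p$, converge in probability to those in $\mathcal H$. Indeed, their variances are $O(1/p)$. In their means, the terms quadratic in the rows are governed by $B^TB\to Q$, and all other terms are uniformly integrable.

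The $\phi_k$ are linearly independent in $L^2$, because $(S_0,\dots,S_k)$ has a positive density. Let $u_1,u_2,\dots$ be the Gram–Schmidt orthonormalization of the vectors $\phi_k(s_0,\dots,s_{k-1})$. Once $s_0,\dots,s_{k-1}$ are constructed, $\sqrt p\,u_k$ is reachable and $B^Tu_k$ has a deterministic limit. Put
$$M^{(k)}=\lim\sum_{j\le k}B^Tu_ju_j^TB.$$

Let $q_1,q_2,\dots$ be the Gram–Schmidt orthonormalization of $X^Tu_1,X^Tu_2,\dots$. Let $\Pi_k$ and $\Pi'_k$ project on the orthogonal complements of $u_1,\dots,u_k$ and of $q_1,\dots,q_k$.

Reveal $Z$ and $\eta_0$ first. At step $k$, reveal $\Pi'_{k-1}W^Tu_k$, which determines $q_k$, and then reveal $\Pi_kWq_k$. By induction, the remaining block $\Pi_kW\Pi_k'$ is conditionally standard Gaussian on the corresponding subspaces. After adding independent Gaussian variables in the missing directions, we can write
$$\Pi'_{k-1}W^Tu_k=\Pi'_{k-1}\xi_k,\qquad\Pi_kWq_k=\Pi_k\eta_k,$$
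where each of $\xi_k,\eta_k$ is standard Gaussian and independent of the past.

Consequently $q_1,\dots,q_k$ is the Gram–Schmidt orthonormalization of the vectors $ZV^Tu_j+\xi_j$. Let $A=\lim V^T[u_1,\dots,u_k]$. Their Gram matrix divided by $N$ tends to $I+A^TA$, and their products with $Z^T/N$ tend to $A$. Hence, with $\rho_k=u_k^TXq_k$, the ratio $\rho_k/\sqrt N$ has a positive limit. Also, $Z^Tq_k/\sqrt p$ has a deterministic limit $\gamma_k'$, and
$$\sum_{j=1}^k\gamma'_j\gamma_j'^T=c^{-1}A(I+A^TA)^{-1}A^T=c^{-1}\Gamma(M^{(k)}).$$
Setting $\gamma_k=(0,\gamma_k')$ gives
$$\sum_{j=0}^k\gamma_j\gamma_j^T=h_{\Gamma(M^{(k)})}.\tag{7}$$

The identity
$$\rho_kXq_k=N\hat\Sigma u_k-\sum_{j<k}(u_k^TXq_j)Xq_j$$
and the bound $\|X\|\le C\sqrt p$ show inductively that $Xq_k$ is reachable. Moreover,
$$Xq_k=s_k+(I-\Pi_k)(Wq_k-\eta_k)+o_P(\sqrt p).$$
The middle term is a combination of $\sqrt p\,u_1,\dots,\sqrt p\,u_k$ whose coefficients are bounded with probability tending to one. So $s_k$ is reachable, and the construction continues.

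**The limit.** The number $a^TM^{(k)}a$ is the squared norm of the projection of $(a^T\theta,R^{1/2}a)$ on the span of the first $k$ listed elements of $\mathcal H$. Thus $M^{(k)}$ increases to a limit $M^{(\infty)}$. The closed span of the whole list is
$$L^2(S_0,S_1,\dots)\oplus R^{1/2}\operatorname{span}\{\gamma_j\}.$$
Observing $S_0,\dots,S_k$ is equivalent to observing the channel with matrix (7). Martingale convergence and continuity of $\mathrm{mmse}_\nu$ now give $M^{(\infty)}=\mathsf M^-_\nu(h_{\Gamma(M^{(\infty)})})$. Hence $M^{(\infty)}\succeq M^{\rm NK}$.

For a subspace $\mathcal U$, let $d(\mathcal U)=\max_{0\ne w\in\mathcal U}(w^T\mu)^2/w^T\Sigma w$. By Woodbury's identity, $d(\operatorname{span}\{u_1,\dots,u_k\})\to\Delta(M^{(k)})$. For fixed $k$, the distance from each $u_j$, $j\le k$, to $\mathcal U_L=\operatorname{span}\{w_1,\dots,w_L\}$ tends to zero in probability. Since $k$ is arbitrary,
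$$d(\mathcal U_L)\ge\Delta(M^{\rm NK})-o_P(1).$$

Finally, condition on $\mathcal U_L$. Since $\hat\mu\in\mathcal U_L$, the value $d(\mathcal U_L)$ stays away from zero with probability tending to one. Rule (2) is affine invariant, so we may whiten the projected data. The reserved sample then estimates the means and the covariance with errors $O_P(\sqrt{L/n'})=o_P(1)$ in Euclidean and spectral norm. Hence $\epsilon^{\text{NK-LDA}}=\mathcal E(d(\mathcal U_L))+o_P(1)$. ■

## Appendix B. Proof of Proposition 2

**An auxiliary Bayesian model.** Replace $B$ by $OB$, where $O$ is uniform on the permutation group or on the orthogonal group. In the second case, also replace $\nu$ by $\mathcal N(0,Q)$. In both cases $B^TB$ is deterministic, the rows of $\sqrt p\,B$ are exchangeable, and their empirical law tends to $\nu$ in probability.

Let $\tau_p\to\tau=\sqrt{c/\kappa}\le1/2$. Note that $\tau$ depends only on $c_0/c_1$. Given $B$, observe independently
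$$y_1,\dots,y_k\sim\mathcal N(\tau_p\mu,I+VV^T),\qquad Y_h=\sqrt p\,Bh^{1/2}+G,$$
where $G$ is standard Gaussian. Let $\mathcal F$ denote this information, and put
$$\check B=[\check\mu,\check V]=\mathbb E[B\mid\mathcal F],\qquad\check M=\check B^T\check B,\qquad\check\Sigma=I+\check V\check V^T,\qquad\chi=\|\mathrm{Cov}(\operatorname{vec}B\mid\mathcal F)\|_F^2.$$

Let $pF_p(k,h)$ be the log-likelihood ratio of the marginal law of these data against standard Gaussian noise, and let $f_p=\mathbb EF_p$. We have
$$f_p(k,h)-f_p(k,0)=\tfrac12\operatorname{tr}(B^TBh)-p^{-1}I(B;Y_h\mid y_1,\dots,y_k).$$
By (5), $f_p$ is convex in $h$, the matrix $2\nabla_hf_p=\mathbb E\check M$ is nondecreasing in $h$, and
$$\int_0^\infty\mathbb E\chi(k,h+tI)\,dt\le C/p.\tag{8}$$
This use of weak side information is standard (see El Alaoui and Montanari, 2022).

Define
$$H(M)=\tfrac12\big[\tau^2M_{00}+\operatorname{tr}M_{vv}-\log\det(I+M_{vv})\big],$$
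$$D_\Gamma=\operatorname{diag}(\tau^2,\Gamma),\qquad J(\Gamma)=-\tfrac12\big[\operatorname{tr}\Gamma+\log\det(I-\Gamma)\big].$$
Both $H$ and $J$ are convex, $2\nabla H(M)=D_{\Gamma(M)}$, and
$$H(M)\ge\tfrac12\operatorname{tr}(MD_\Gamma)-J(\Gamma),\quad\text{with equality exactly when }\Gamma=\Gamma(M).\tag{9}$$

**Lemma 6** *For $|t|\le1$, let $P^t$ be the posterior average of $\mathcal N(t\mu,I+VV^T)$, and let $\check P^t=\mathcal N(t\check\mu,\check\Sigma)$. There is a bounded function $\omega$, independent of $p$ and vanishing continuously at $0$, such that*
$$\mathrm{KL}(P^t\|\check P^t)\le\omega(\chi),\qquad\big|\mathrm{KL}(P^{\tau_p}\|\mathcal N(0,I))-H(\check M)\big|\le\omega(\chi)+o(1).$$

**Proof** Let $s=(t,z)$ with $z\sim\mathcal N(0,I_r)$. The two laws are mixtures of $\mathcal N(Bs,I)$ and of $\mathcal N(\check Bs,I)$. For fixed $s$, the chi-square bound shows that their divergence is at most $\log\mathbb Ee^U$, where
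$$U=s^T(B_1-\check B)^T(B_2-\check B)s$$
and $B_1,B_2$ are independent posterior draws. We have $\mathbb EU=0$, $|U|\le C\|s\|^2$ and $\mathbb EU^2\le\|s\|^4\chi$. By convexity,
$$\mathrm{KL}(P^t\|\check P^t)\le\mathbb E_z\min\{C\|s\|^2,\ \chi\|s\|^4e^{C\|s\|^2}\}.$$
Dominated convergence gives the first claim.

The laws $P^t$ and $\check P^t$ have the same mean, and their second moments differ by at most $C\sqrt\chi$ in Frobenius norm. The function $\log(d\check P^t/d\mathcal N(0,I))$ is quadratic, with Hessian $I-\check\Sigma^{-1}$ of Frobenius norm at most $\sqrt r$. Its integrals under the two laws therefore differ by at most $C\sqrt\chi$. For $t=\tau_p$, its integral under $\check P^t$ is $H(\check M)+o(1)$. Adding $\mathrm{KL}(P^t\|\check P^t)$ gives the second claim. ■

**Lemma 7** *For every $h\succeq0$, $f_p(0,h)\to\psi(h)$.*

**Proof** We must show that $I(B;Y_h)/p\to I_\nu(h)$. The noise is independent across rows, so $I(B;Y_h)/p$ is at most the information in one row. That tends to $I_\nu(h)$ by the continuity noted in Appendix A.

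For the reverse bound, let $\phi$ be a finite-valued map whose level sets have $\nu$-null boundaries. Let $T_i$ be its value at row $i$ of $\sqrt p\,B$. By exchangeability, $(T_i)$ is uniform given its empirical distribution. By Stirling's formula its entropy is therefore at least $p\,\mathrm{Ent}(T_1)-o(p)$. Its conditional entropy given $Y_h$ is at most $p\,\mathrm{Ent}(T_1\mid Y_{h,1})$, where $Y_{h,1}$ is the first row of $Y_h$. Lower semicontinuity of mutual information gives
$$\liminf I(B;Y_h)/p\ge I(\phi(\theta);S).$$
Refining the partition finishes the proof. ■

**Lemma 8** *Suppose that $k_p=O(p)$ and $f_p(k_p,\cdot)\to\varphi$ along a subsequence. If $\varphi$ is differentiable at $h\succ0$ and $h_p\to h$, then $\check M(k_p,h_p)\to2\nabla\varphi(h)$ in $L^1$ along that subsequence.*

**Proof** Convexity gives convergence of the expectations.

Next, $\operatorname{Var}F_p=O(1/p)$. Indeed, by invariance, the law of $F_p$ given $B$ does not depend on $B$. The gradients of $pF_p$ with respect to $y_i$ and $Y_h$ are the posterior means of $(I-\Sigma^{-1})y_i+\tau_p\Sigma^{-1}\mu$ and of $\sqrt p\,Bh^{1/2}$. Since $I-\Sigma^{-1}$ has rank $r$, their expected squared norms sum to $O(p)$. The Gaussian Poincaré inequality gives the variance bound.

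Now add the observation $Y'=\sqrt{p\delta}\,Ba+g'$, with fresh standard Gaussian noise $g'$. By sufficiency, the new normalized log-likelihood ratio $F'$ has the law of $F_p(k_p,h_p+\delta aa^T)$. Moreover,
$$\mathbb E[F'-F_p\mid\mathcal F]=p^{-1}\mathrm{KL}\big(\mathrm{Law}(Y'\mid\mathcal F)\,\|\,\mathcal N(0,I)\big)\ge\tfrac\delta2\,a^T\check Ma,$$
because the divergence from a standard Gaussian is at least half the squared norm of the mean. By the variance bound,
$$\mathbb E\Big(a^T\check Ma-\tfrac2\delta\big[\varphi(h+\delta aa^T)-\varphi(h)\big]\Big)_+\to0.$$
Let $\delta\to0$. This one-sided bound and the convergence of expectations give $L^1$ convergence of $a^T\check Ma$ for each $a$. ■

**Lemma 9** *If $k/p\to\alpha$, then*
$$f_p(k,h)\to f(\alpha,h):=\max_{0\preceq\Gamma\prec I}\{\psi(h+\alpha D_\Gamma)-\alpha J(\Gamma)\}.$$

**Proof** For $\alpha>0$ the maximum exists, because $J\to\infty$ as $\|\Gamma\|\to1$. By the chain rule,
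$$\iota_p(k,h):=p\,[f_p(k+1,h)-f_p(k,h)]=\mathbb E\,\mathrm{KL}(P^{\tau_p}\|\mathcal N(0,I))\in[0,C].\tag{10}$$
Interpolate $f_p$ linearly in $\alpha=k/p$. The resulting functions are uniformly Lipschitz. Let $\varphi$ be a subsequential limit. It is convex in $h$, and $\varphi(0,\cdot)=\psi$ by Lemma 7.

By (8), $\mathbb E\omega(\chi)\to0$ locally in $L^1(d\alpha\,dh)$. Lemmas 6 and 8 then let us pass to the limit in (10) against test functions. This gives
$$\partial_\alpha\varphi=H(2\nabla_h\varphi)\quad\text{almost everywhere.}$$

Mollify $\varphi$ at scale $\delta$, using only positive shifts of $\alpha$ and $h$, to obtain $\varphi^\delta$. The defect $e^\delta=\partial_\alpha\varphi^\delta-H(2\nabla_h\varphi^\delta)$ is nonnegative by Jensen's inequality, and it tends to zero locally in $L^1$. Along a path with $h(0)=h$ and $\dot h(s)=D_{\Gamma_s}$,
$$\varphi^\delta(\alpha,h)-\varphi^\delta(0,h(\alpha))=\int_0^\alpha\Big[e^\delta+H(2\nabla_h\varphi^\delta)-\operatorname{tr}(D_{\Gamma_s}\nabla_h\varphi^\delta)\Big](\alpha-s,h(s))\,ds.$$
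Taking $\Gamma_s$ constant and using (9) shows that $\varphi\ge f$.

Next take $\Gamma_s=\Gamma(2\nabla_h\varphi^\delta(\alpha-s,h(s)))$. Equality then holds in (9). Applying convexity of $J$ to the time average of $\Gamma_s$ gives
$$\varphi(\alpha,h)\le f(\alpha,h)+C\delta+\int_0^\alpha e^\delta(\alpha-s,h(s))\,ds.$$
The vector field $2\nabla H(2\nabla_h\varphi^\delta)$ has divergence $4\operatorname{tr}(\nabla^2H\,\nabla_h^2\varphi^\delta)\ge0$. By Liouville's formula, the injective flow $h\mapsto h(s)$ has Jacobian at least one. Integrated over any ball of starting points in the open cone, the last term is therefore at most the integral of $e^\delta$ over a fixed compact set. Letting $\delta\to0$ and using continuity gives $\varphi=f$. ■

**Proof of Proposition 2.** Let $\alpha=1/c$. Then $\alpha D_\Gamma=h_\Gamma$ and $f(\alpha,0)=\max\Psi_\nu$.

Suppose that $\Gamma$ attains $f(\alpha,h)$, and put $M=\mathsf M_\nu(h+h_\Gamma)$. Since $\psi$ lies above its tangent plane, $\Gamma$ also maximizes $\Gamma'\mapsto\frac12\operatorname{tr}(MD_{\Gamma'})-J(\Gamma')$. By (9), $\Gamma=\Gamma(M)$. In particular, all maximizers lie in the compact set $0\preceq\Gamma\preceq\Gamma(Q)$.

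Choose $h_j\succ0$ tending to $0$ at which $f(\alpha,\cdot)$ is differentiable, and let $\Gamma_j$ be corresponding maximizers. Then
$$M_j:=2\nabla_hf(\alpha,h_j)=\mathsf M_\nu(h_j+h_{\Gamma_j}).$$
Along a subsequence, $\Gamma_j$ tends to a maximizer $\Gamma^\star$ of $\Psi_\nu$, and $M_j\to M^\star:=\mathsf M_\nu(h_{\Gamma^\star})$.

For any maximizer $\Gamma$ of $\Psi_\nu$ and any $0\preceq h\preceq h_j$,
$$\tfrac12\operatorname{tr}(\mathsf M_\nu(h_\Gamma)h)\le f(\alpha,h)-f(\alpha,0)\le\tfrac12\operatorname{tr}(M_jh).$$
The first inequality is convexity of $\psi$. The second follows in the limit from monotonicity of $\nabla_hf_p$. Thus $\mathsf M_\nu(h_\Gamma)\preceq M_j$ for every $j$, and $M^\star$ is the largest such matrix.

The function $f(\cdot,0)$ is convex, and each maximizer supplies the subgradient $H(\mathsf M_\nu(h_\Gamma))$. Outside a countable set of $\alpha$, these subgradients all equal $H(M^\star)$. Since $x-\log(1+x)$ is strictly increasing on $[0,\infty)$, the relations $M\preceq M^\star$ and $H(M)=H(M^\star)$ force $M_{vv}=M^\star_{vv}$. Hence $\Gamma=\Gamma^\star$. ■

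We record two consequences. First, if the maximizer at $\alpha$ is unique, maximizers at nearby values converge to it, so
$$\partial_\alpha f(\alpha,0)=H(M^\star).\tag{11}$$
Second, let $k/p\to1/c$. By (8) and Lemma 8, for each $j$ there are $h_{j,p}\to h_j$ at which
$$\mathbb E\chi\to0,\qquad\check M\to M_j\ \text{ in }L^1.\tag{12}$$

## Appendix C. Proof of Theorem 3

By invariance, $\mathbb E\epsilon$ is unchanged if we randomize $B$ over the relevant group and translate so that $n_0\mu_0+n_1\mu_1=0$. The class means are then $t_0\mu$ and $t_1\mu$, where $t_0=n_1/n$ and $t_1=-n_0/n$.

Choose an orthonormal basis of $\mathbb R^n$ whose members all have inner product $\|\ell\|/\sqrt n$ with $\ell$. It transforms the training sample bijectively into $y_1,\dots,y_n$ of Appendix B. Give the classifier the additional observation $Y_{h_{j,p}}$ from (12).

Conditionally on all this information, a test point from class $i$ has law $P^{t_i}$. The Bayes error between $\check P^{t_0}$ and $\check P^{t_1}$ is $\mathcal E(\Delta(\check M))$, because $t_0-t_1=1$. Lemma 6 and Pinsker's inequality give
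$$\mathbb E\epsilon\ge\mathbb E\,\mathcal E(\Delta(\check M))-\mathbb E\sqrt{\omega(\chi)}\longrightarrow\mathcal E(\Delta(M_j)).$$
Let $j\to\infty$. The two groups give the two assertions. ■

## Appendix D. Proof of Theorem 4

Work in the model of Appendix B with a random permutation. Let $P_k$ be the true conditional law of $y_{k+1}$ given $y_1,\dots,y_k$. Call the set of indices averaged in $\tilde P$ the *window*.

**The cost of the prior.** An orbit is determined by its distinct rows and their multiplicities. Rows of $\sqrt p\,B'$ with norm at most $\log p$ take at most $(3\log^2p)^{K+1}$ values. There are at most $K^2p/\log^2p$ other rows. For large $p$, a row together with its multiplicity has at most $p^{K+2}$ possible values. The logarithm of the number of orbits is therefore $O(K^3p/\log p)$.

Round the true $B$ toward zero, pad it with zero columns, and round $\sigma$. For large $p$ this gives a point in the support of the prior. The divergence between the true and rounded Gaussian laws of one observation is $O(1/\log^2p)$. Keep only this orbit and scale in the mixture, and apply convexity of KL and the chain rule. We obtain
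$$\sum_{k=0}^{n-2}\mathbb E\,\mathrm{KL}(P_k\|\tilde P_k)=O(K^3p/\log p).\tag{13}$$

**The value of the side information.** Let $P^*=P^{\tau_p}$ and $\check P=\check P^{\tau_p}$ be computed from $y_1,\dots,y_{n-1}$ and $Y_{h_{j,p}}$, as in (12). Since $P_k=\mathbb E[P^*\mid y_1,\dots,y_k]$,
$$\mathbb E\,\mathrm{KL}(P^*\|P_k)=\iota_p(n-1,h_{j,p})-\iota_p(k,0).$$
The first term on the right tends to $H(M_j)$ by Lemma 6.

By convexity of KL, $\iota_p(k,0)$ is nondecreasing in $k$. Throughout the window it is therefore at least
$$\frac{f(\alpha,0)-f(\alpha',0)}{\alpha-\alpha'}-o(1)$$
for each $0<\alpha'<\alpha=1/c$. By (11),
$$\limsup_p\ \max_{k\in\text{window}}\mathbb E\,\mathrm{KL}(P^*\|P_k)\le H(M_j)-H(M^\star).\tag{14}$$

**From distributions to moments.** Put
$$\mathsf d(P,P')=\sup_{\|u\|=1}\ \sum_{m=1}^2\Big|\int(u^Ty)^m\,d(P-P')(y)\Big|.$$
This distance is convex. Suppose that all unit projections of $P$ and $P'$ have fourth moments at most $A\ge1$. The Cauchy–Schwarz and Pinsker inequalities then give $\mathsf d(P,P')\le C\sqrt A\,\mathrm{KL}(P\|P')^{1/4}$.

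We can take $A=CK^8$ for $\tilde P_k$, and $A=C$ for $P_k$, $P^*$ and $\check P$. Since $K^4(K^3/\sqrt{\log p})^{1/4}\to0$, relations (13) and (14) and Lemma 6 give
$$\limsup_p\mathbb E\,\mathsf d(\tilde P,\check P)\le C\big(H(M_j)-H(M^\star)\big)^{1/4}.$$

Let $\tilde w=\tilde\Sigma^{-1}\tilde\mu$ and $\check w=\check\Sigma^{-1}\check\mu$, and recall that $\check\Sigma\succeq I$. It follows that $\|\tilde\mu-\check\mu\|$, $\|\tilde\Sigma-\check\Sigma\|$ and $\|\tilde w-\check w\|$ tend to zero in probability when $p\to\infty$ and then $j\to\infty$. Moreover,
$$\mathbb E\big[\|(B-\check B)^T\check w\|^2\mid\mathcal F\big]\le C\sqrt\chi,\qquad\check w^T\check\mu=\check w^T\check\Sigma\check w=\Delta(\check M).$$
Hence each of
$$\tilde w^T\mu,\qquad\tilde w^T\tilde\mu,\qquad\tilde w^T\Sigma\tilde w$$
tends in probability to $d=\Delta(M^\star)$. Linear estimation of $\theta_0$ gives $M^\star_{00}\ge Q_{00}^2/(Q_{00}+\kappa)$, so $d>0$.

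By equivariance, the joint law of these three quantities does not depend on the permutation. The convergence therefore holds for the original deterministic parameters. Finally, $\bar x$ is independent of $\tilde w$, so $\tilde w^T(\bar x-\mathbb E\bar x)\to0$ in probability. In class $i$, the left side of (3) is thus conditionally Gaussian with mean $(-1)^id/2+o_P(1)$ and variance $d+o_P(1)$. The error tends to $\mathcal E(d)$. ■

## Appendix E. Proof of Theorem 5

**Gaussian fixed points.** For $\nu=\mathcal N(0,Q)$, the map $\mathsf M_\nu$ is
$$\mathsf G(h)=Qh^{1/2}(I+h^{1/2}Qh^{1/2})^{-1}h^{1/2}Q.$$
Iterating $M\mapsto\mathsf G(h_{\Gamma(M)})$ from $0$ and from $Q$ gives its least and greatest fixed points, $\underline M$ and $\overline M$. We claim that $\Delta(\underline M)=\Delta(\overline M)$.

Let $\mathcal K=\operatorname{span}\{Q_{vv}^jQ_{v0}:j\ge0\}$. The matrix $Q$ and all these iterates are block diagonal for the decomposition $(\mathbb R\oplus\mathcal K)\oplus\mathcal K^\perp$. The function $\Delta$ depends only on the first block. We may therefore assume that $\mathcal K=\mathbb R^r$, the case $\mathcal K=\{0\}$ being immediate.

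If $\underline M_{vv}a=0$, the fixed-point equation gives $h_{\Gamma(\underline M)}Q\binom0a=0$. So the kernel of $\underline M_{vv}$ is orthogonal to $Q_{v0}$ and invariant under $Q_{vv}$. It is then orthogonal to $\mathcal K$, and $\underline M_{vv}\succ0$.

Let $s\in(0,1]$ be the largest number with $\underline M_{vv}\succeq s\overline M_{vv}$. If $s<1$, then
$$\Gamma(\underline M)\succeq\Gamma(s\overline M)\succeq s'\Gamma(\overline M)\quad\text{for some }s'\in(s,1].$$
Since $\mathsf G(s'h)\succeq s'\mathsf G(h)$, we get $\underline M\succeq s'\overline M$, a contradiction. Thus the fixed point is unique when $\mathcal K=\mathbb R^r$, and the claim follows. By Proposition 2,
$$\bar\epsilon^{\rm rot}=\mathcal E(\Delta(\underline M)).$$

**Part (a).** In $\mathcal H$, the number $a^T\mathsf M^-_\nu(h)a$ is the squared norm of the projection of $(a^T\theta,R^{1/2}a)$ on $L^2(S)\oplus\operatorname{range}(R^{1/2}h)$. The projection on the smaller space
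$$\{(b^TS,R^{1/2}h^{1/2}b):b\in\mathbb R^{r+1}\}$$
has coefficient $b=h^{1/2}Q(I+hQ)^{-1}a$ and squared norm $a^T\mathsf G(h)a$. Hence $\mathsf G\preceq\mathsf M^-_\nu\preceq\mathsf M_\nu$. Iterating from zero gives $\underline M\preceq M^{\rm NK}\preceq M^\star_\nu$.

**Part (b).** Suppose that $\Delta(M^{\rm NK})=\Delta(\underline M)$. Put $h=h_{\Gamma(\underline M)}$ and $M'=\mathsf M^-_\nu(h)$. Then $\underline M\preceq M'\preceq M^{\rm NK}$, so $\Delta(M')=\Delta(\underline M)$.

The minimizer $a$ in (1) for $M'$ is therefore also the minimizer for $\underline M$, and $a^TM'a=a^T\underline Ma$. The two projections in part (a) coincide, so
$$\mathbb E[a^T\theta\mid S]=b^TS,\qquad b=h^{1/2}Qe,\qquad e=(I+hQ)^{-1}a=a-h^{1/2}b.$$

The vector $a_v=-(I+\underline M_{vv})^{-1}\underline M_{v0}$ lies in the range of $\underline M_{vv}$. So $a$ and $e$ lie in the range of $h$. Write $e=h^{1/2}z$. The variable $a^T\theta-b^TS=e^T\theta-b^Tg$ is orthogonal to $\exp(itz^TS)$ for every real $t$. Integrating out $g$ gives
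$$\mathbb E\big[e^T\theta\,\exp(it\,e^T\theta)\big]=it\,(e^TQe)\,\mathbb E\exp(it\,e^T\theta).$$
This differential equation for the characteristic function shows that $e^T\theta\sim\mathcal N(0,e^TQe)$.

If $e^TQe=0$, then $b=0$ and $\underline Ma=Qh^{1/2}b=0$. This is impossible, because $(\underline Ma)_0=\Delta(\underline M)>0$. The Gaussian variable is therefore nondegenerate.

**Part (c).** The hypotheses give $\mathcal K=\mathbb R^r$, so the Gaussian fixed point is unique. Let $m_j=(\lambda_j^2-c)/(\lambda_j+c)$ and $m=m_r=\min_jm_j>0$.

If the entry $1/\kappa$ of $h_\Gamma$ is replaced by zero, direct substitution shows that $M_{vv}=\operatorname{diag}(m_j)$ is fixed by the Gaussian iteration. With that entry restored, the iteration increases from this block, so $\underline M_{vv}\succeq mI$. Thus $h_{\Gamma(M^{\rm NK})}\succ0$, and $M^{\rm NK}$ solves
$$M=\mathsf M_\nu(h_{\Gamma(M)}).\tag{15}$$
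Every solution of (15) dominates $\underline M$.

Let $M$ and $M'$ be two solutions. The resolvent identity gives
$$\|\Gamma(M)-\Gamma(M')\|\le\frac{\|M_{vv}-M'_{vv}\|}{(1+m)^2}.$$
On the segment joining $h_{\Gamma(M)}$ and $h_{\Gamma(M')}$, we have $h_{vv}\succeq\frac m{c(1+m)}I$. Also, $\mathrm{Cov}(\theta_v\mid S)=\mathrm{Cov}(h_{vv}^{-1/2}g_v\mid S)$. By Jensen's inequality, for every input law,
$$\mathbb E\|\mathrm{Cov}(\theta_v\mid S)\|^2\le\mathbb E\|h_{vv}^{-1/2}g_v\|^4\le r(r+2)\frac{c^2(1+m)^2}{m^2}.$$
Integrate (5) along the segment for bounded inputs, and remove the truncation by (6). This gives
$$\|M_{vv}-M'_{vv}\|\le\frac{r(r+2)\,c}{m^2}\,\|M_{vv}-M'_{vv}\|.$$
By (4), the factor is less than one, so (15) has a single solution. Proposition 2 now shows that the maximizer of $\Psi_\nu$ is unique and that $M^\star_\nu=M^{\rm NK}$. ■
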